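# On linear convergence and restart conditions for a conjugate gradient method at nonsmooth minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier's convergence theorem for restarted conjugate gradient methods is extended to locally Lipschitz functions. The search directions must descend with respect to all subgradients found since the last restart, the steps satisfy an Armijo condition, and a new restart condition controls a trial step size. Unless the function values tend to $-\infty$, all accumulation points are stationary.

If the iterates converge to a strong local minimizer, convergence is R-linear in the number of line searches, null steps included, even if the function is not differentiable there. Two types of minimizers are covered. The first are minimizers of piecewise smooth functions that satisfy a second order condition implied by uniform convexity; here gradients of the pieces must be used. The second are nondegenerate minimizers on an active manifold. For weakly convex functions with bounded level sets, one evaluation per line search suffices, and no constant of the problem needs to be known. The number of stored vectors is bounded but depends on the problem.

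**Keywords:** nonsmooth optimization, conjugate gradients, restart conditions, linear convergence, efficient line search, zigzagging

**2020 MSC Classification:** 90C30, 65K05, 49J52

## 1 Introduction

We want to minimize a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, given its values and elements of its Clarke subdifferential $\partial f(x)$. The classical theory of linear convergence assumes that, for $x,x'$ near the minimizer and $g\in\partial f(x)$, $g'\in\partial f(x')$,

$$\|g-g'\|\le\gamma\|x-x'\|,\tag{1}$$

$$\gamma'\|x-x'\|^2\le(g-g')^T(x-x'),\tag{2}$$

with positive constants $\gamma,\gamma'$. In particular, $f$ is then differentiable.

NEUMAIER [11, Theorem 2.1] studied methods whose search directions, scaled such that $g^Tp=-1$, satisfy

$$\|p\|^2\le\|p_{\rm old}\|^2+\kappa/\|g\|^2,\tag{3}$$

and whose steps are efficient in the sense of WARTH & WERNER [15],

$$f(x+\alpha p)\le f(x)-\delta/\|p\|^2 .\tag{4}$$

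He showed that the gradient norms have infimum zero unless the function values tend to $-\infty$. With restarts triggered by an inaccurate line search or by loss of conjugacy, he obtained local Q-linear convergence under (1) and (2). NEUMAIER, KIMIAEI & AZMI [12] added an $O(\epsilon^{-2})$ complexity bound, again for Lipschitz continuous gradients.

Maxima of smooth functions, sums of norms and largest eigenvalues typically violate (1) at their minimizers. They grow linearly in some directions and quadratically in others, as does $\xi^2+\|v\|$ with $\xi\in\mathbb R$, $v\in\mathbb R^k$. Conjugate gradient methods were adapted to nonsmooth functions by WOLFE [16], LEMARÉCHAL [9] and MIFFLIN [10], and more recently by BETHKE, GRIEWANK & WALTHER [2]. These papers establish stationarity but no linear rate.

The closest results on rates concern other methods. DAVIS & JIANG [4] reach accuracy $\epsilon$ near a nondegenerate minimizer on an active manifold with $O(\log^3\epsilon^{-1})$ evaluations, using a randomized method. HAN & LEWIS [6] obtain local linear convergence for nondegenerate maxima of strongly convex smooth functions, starting with a point on each piece. ZHANG & SRA [17] prove linear convergence of a bundle-level method for convex piecewise smooth functions with quadratic growth, and give complexity bounds for weakly convex ones; see also [7] for the convex case. The linear rates for bundle methods in [1] count serious steps only.

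In this paper we remove assumption (1) from the linear convergence part of Neumaier's theorem. For the methods of Section 2, convergence to a strong local minimizer is R-linear in the number of *all* line searches in two situations:

- The function is piecewise smooth, gradients of its pieces are used, and (2) or a weaker second order condition holds. Neither linear independence nor strict complementarity is needed, and $f$ need not be weakly convex.
- The minimizer is nondegenerate on an active manifold. This includes the class of Davis and Jiang, and the kinks need not be polyhedral.

For weakly convex functions with bounded level sets, a deterministic version needs $O(\log\epsilon^{-1})$ evaluations in both situations (Section 4). We know of no earlier linear rate, counting all iterations, for the class of [4], or for piecewise smooth functions that are not weakly convex.

The extension has a price. We impose an Armijo condition, and we store the subgradients found since the last restart, whereas the methods of [4] and [11] store only a few vectors. We also replace condition (3); Section 5 shows that it cannot be kept.

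Three ingredients are borrowed. Directions that descend for a whole set of subgradients are due to Wolfe and Lemaréchal. Lemma 3.1 is a version of the gradient inequality of Davis and Jiang, and its proof uses their distinction between a normal and a tangential regime. The idea of comparing two subgradients from the same piece is taken from Zhang and Sra. What is new is the restart condition and the proof that the number of line searches between restarts stays bounded.

**Notation.** Line search number $l$ starts at $x^l$ and has direction $p^l$ and step size $\alpha_l$, and $f_l:=f(x^l)$. A bar denotes the value of a quantity after a line search. Norms are Euclidean; a fixed preconditioner can be included by a linear change of coordinates. Following GOLDSTEIN [5], we put

$$\partial_\rho f(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\rho}\partial f(y).$$

A point $x$ is *stationary* if $0\in\partial f(x)$, and *$\epsilon$-stationary* if $\partial_\epsilon f(x)$ contains a vector of norm at most $\epsilon$. We use that $\partial f$ is locally bounded and upper semicontinuous, with compact convex values [3].

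## 2 A convergence theorem without differentiability

We consider methods that keep a point $x$, a *trial step size* $t>0$ and a finite set $G$ of subgradients. Let

$$\pi:=\min\{\|u\|: g^Tu\le-1\text{ for all }g\in G\}=1/\operatorname{dist}(0,\operatorname{conv}G),\tag{5}$$

with $\pi=\infty$ if there is no such $u$. The values at the start of line search $l$ are $t_l$ and $\pi_l$. Initially, $t$ is arbitrary and $G$ consists of one element of $\partial f(x)$. We fix constants $0<c<\sigma<1$, $\kappa\ge1$, $\delta>0$ and $0<\tau'\le\tau$.

*Restarts.* A restart halves $t$ and resets $G$ to one element of $\partial f(x)$. It is

$$\text{allowed only if }t\pi^2\ge\tau',\qquad\text{and mandatory if }t\pi^2\ge\tau.\tag{6}$$

The test is repeated after a restart, so every line search starts with $t\pi^2<\tau$. The restarts divide the computation into *cycles*, some of which may contain no line search.

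*Search directions.* If the current cycle began with line search $r$, we require

$$g^Tp^l\le-1\ \ (g\in G),\qquad\|p^l\|\le\kappa\pi_l,\qquad\sum_{j=r}^{l-1}\|p^{j+1}-p^j\|^2\le\kappa^2\pi_l^2 .\tag{7}$$

The last inequality limits zigzagging. Section 4 shows how to satisfy (7).

*Line searches.* A line search finds $\alpha\ge0$ and updates $x$ and $t$ such that

$$\bar x=x+\alpha p,\qquad\bar f\le f-c\alpha,\qquad\bar t=t+f-\bar f.\tag{8}$$

Null steps, $\alpha=0$, are permitted. The line search adds to $G$ a subgradient at the *trial point* $x+tp$. It may add finitely many others, taken at points $x+\beta p$ with $0\le\beta\le\max(t,\alpha)$. Unless it is the last one of its cycle, it must achieve at least one of the following:

(a) $f-\bar f\ge\min(ct,\delta/\|p\|^2)$;

(b) one of the added subgradients, called a *cut*, satisfies $g^Tp\ge-\sigma$.

An efficient step (4) gives (a), and a weak Wolfe step gives (b). A suitable outcome exists for every locally Lipschitz $f$. Indeed, if $f(x+tp)\le f-ct$ we may take $\alpha=t$. Otherwise the mean value theorem [3, Theorem 2.3.7] provides a cut on the segment $[x,x+tp]$, and we may take $\alpha=0$. For semismooth functions, a cut can be located by bisection; see KONG & LEWIS [8].

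A method obeying these rules and performing infinitely many line searches is called *admissible*. Within a cycle, $t$ and $\pi$ never decrease. We write $t_-$ and $t_+$ for the first and the last value of $t$ in a cycle, so that the next cycle starts with $t_+/2$.

We now define the two types of strong local minimizers $\hat x$. Throughout, $\hat f:=f(\hat x)$.

**Type P.** We call $f$ *piecewise smooth* on an open convex set $\Omega$ if there are relatively closed sets $D_1,\dots,D_N$ covering $\Omega$, and functions $\varphi_i$ whose gradients have Lipschitz constant $\gamma>0$ on $\Omega$, such that

$$f=\varphi_i\text{ on }D_i,\qquad\partial f(y)=\operatorname{conv}\{\nabla\varphi_i(y):y\in D_i\}.$$

Every continuous selection of finitely many such functions has this form [13, Chapter 4]. A method *uses piece gradients* if each subgradient that it takes at a point $y\in\Omega$ is some $\nabla\varphi_i(y)$ with $y\in D_i$. Wherever a cut exists, there is also one of this form.

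Let $f$ be piecewise smooth near $\hat x$. After shrinking $\Omega$ we may assume that all $D_i$ contain $\hat x$. Put $a_i:=\nabla\varphi_i(\hat x)$. A *multiplier* is a vector $\lambda\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$. For a unit vector $d$, let

$$q_i(d):=\liminf\frac{(\nabla\varphi_i(y)-a_i)^T(y-\hat x)}{\|y-\hat x\|^2}\qquad\Big(y\in D_i,\ y\to\hat x,\ \frac{y-\hat x}{\|y-\hat x\|}\to d\Big),$$

with $q_i(d)=\infty$ if no such approach is possible. A strict local minimizer $\hat x$ is *strong of type P* if, for every multiplier $\lambda$ and every unit vector $d$,

$$a_i^Td=0\text{ for all }i\text{ with }\lambda_i>0\quad\Longrightarrow\quad\sum_{\lambda_i>0}\lambda_iq_i(d)>0.\tag{9}$$

Condition (2) gives $q_i\ge\gamma'$ and hence implies (9). The setting of [11] is thus included, with $N=1$. For a maximum of $C^2$ functions, convex or not, (9) holds if the Hessian of $\sum\lambda_i\varphi_i$ at $\hat x$ is positive on the nonzero critical directions for every multiplier.

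**Type M.** The point $\hat x$ is a *strong local minimizer of type M* if there are $C^2$ functions $\varphi$ and $F$ near $\hat x$, with values in $\mathbb R$ and $\mathbb R^k$, and constants $\gamma,\mu>0$ with the following properties. We have $F(\hat x)=0$ and $\nabla\varphi(\hat x)=0$, the matrix $F'(\hat x)$ has rank $k$, and $H:=\nabla^2\varphi(\hat x)$ is positive definite on its null space. For $y$ near $\hat x$,

$$\mu\|F(y)\|\le f(y)-\varphi(y)\le\gamma\|F(y)\|,\tag{10}$$

and every $g\in\partial f(y)$ has the form

$$g=\nabla\varphi(y)+F'(y)^Tw+b,\quad\|w\|\le\gamma,\quad\|b\|\le\gamma\|F(y)\|,\quad w^TF(y)\ge\mu\|F(y)\|.\tag{11}$$

The basic example is $f=\varphi_0+h\circ F$ with a finite sublinear function $h$, where $\nabla\varphi_0(\hat x)+F'(\hat x)^T\hat w=0$ for some $\hat w$ in the interior of $\partial h(0)$. Then (10) and (11) hold with $\varphi=\varphi_0+\hat w^TF$, $w\in\partial h(F(y))-\hat w$ and $b=0$. Sums of Euclidean norms and largest eigenvalues reduce locally to this form under the usual nondegeneracy conditions; see SHAPIRO [14].

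The minimizers of Davis and Jiang are also of type M. Let $y'$ be the projection of $y$ onto their active manifold $\{F=0\}$. They assume that the tangential part of $g\in\partial f(y)$ differs by $O(\|y-y'\|)$ from the gradient of $f$ along the manifold at $y'$. They also prove that $g^T(y-y')\ge{\rm const}\cdot\|y-y'\|$ with a positive constant. With $\varphi(y):=f(y')$, this gives (11) and, by the mean value theorem, (10). Their quadratic growth assumption gives the conditions on $\nabla\varphi(\hat x)$ and $H$.

**2.1. Theorem.** *Let $f$ be locally Lipschitz, and consider an admissible method.*

*(i) Either $f_l\to-\infty$, or $x^l$ is $\epsilon_l$-stationary for a sequence $\epsilon_l\to0$. In the second case, all accumulation points are stationary.*

*(ii) Suppose that the $x^l$ converge to a strong local minimizer $\hat x$ of type P or M, and in the case of type P that the method uses piece gradients. Then there are an integer $m$ and a number $q<1$ such that all sufficiently late cycles contain at most $m$ line searches, and*

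$$f_{l+m}-\hat f+t_{l+m}\le q\,(f_l-\hat f+t_l)\qquad\text{for all large }l.\tag{12}$$

*Both $f_l$ and $x^l$ converge R-linearly.*

*(iii) If $f$ is bounded below and piecewise smooth on $\mathbb R^n$, and the method uses piece gradients, then an $\epsilon$-stationary iterate is reached within $O(\epsilon^{-2})$ line searches. The constant depends only on $N$, $\gamma$, the constants of the method, and the initial values of $t$ and $f-\inf f$.*

Part (i) is of a familiar kind (cf. [10]); the main assertion is (ii). Part (iii) extends the bound of [12], and should be compared with the $O(\epsilon^{-4})$ line searches in [8] for functions without piecewise structure.

The following lemma shows that a cycle cannot end prematurely. Put $K:=2\kappa/c$.

**2.2. Lemma.** *Consider a cycle starting at the point $x$.*

*(i) After line search $j$ of the cycle, all its iterates, and all points at which its subgradients were taken, lie within distance $Kt\pi_j$ of $x$. Here $t$ is the current trial step size.*

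*(ii) If the cycle is finite and $g^Tu\le-1$ for all $g\in\partial_\rho f(x)$, then*

$$t_+\ge\min\Big(\frac{\rho}{K\|u\|},\frac{\tau'}{\|u\|^2}\Big).\tag{13}$$

*Proof.* (i) By (8), the step sizes taken so far add up to at most $t/c$. Each $\beta$ used is also at most $t/c$. By (7), all directions have norm at most $\kappa\pi_j$.

(ii) Suppose that (13) fails. Initially $G\subseteq\partial f(x)$, so $\pi\le\|u\|$. If a line search starts with $\pi\le\|u\|$, then by (i) all elements of the enlarged set $G$ were taken within distance $Kt_+\|u\|<\rho$ of $x$. Hence $u$ is feasible in (5), and $\pi\le\|u\|$ persists. At the end of the cycle, $t_+\pi^2\le t_+\|u\|^2<\tau'$, so (6) forbids the restart. This is a contradiction. □

*Proof of Theorem 2.1(i).* Assume that $f_l$ is bounded below, and let $\Delta$ be the initial value of $t+f-\inf_lf_l$. A line search leaves $f+t$ unchanged, and a restart reduces it by $t_+/2$. Therefore

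$$t\le\Delta\ \text{ always},\qquad\sum_{\rm cycles}t_+\le2\Delta.\tag{14}$$

Suppose that some cycle is infinite. In it, $t\ge t_->0$ and $\pi^2<\tau/t_-$. So each outcome (a) reduces $f$ by a fixed amount, and (a) occurs only finitely often. By Lemma 2.2(i), the norms of the subgradients have a bound $\Gamma$. A cut $g$ in line search $j$ satisfies $g^T(p^j-p^{j+1})\ge1-\sigma$, whence $\|p^{j+1}-p^j\|\ge(1-\sigma)/\Gamma$. By (7), this too happens only finitely often. Hence all cycles are finite, and $t_+\to0$ by (14).

For a cycle starting at $x$, put $\rho=K\sqrt{\tau't_+}$, and let $d$ be the shortest vector in $\partial_\rho f(x)$. If $d\ne0$, we may take $u=-d/\|d\|^2$ in (13). We obtain

$$\operatorname{dist}(0,\partial_\rho f(x))\le\sqrt{t_+/\tau'},\qquad\rho=K\sqrt{\tau't_+}.\tag{15}$$

Each line search of the cycle starts within distance $Kt_l\pi_l\le K\sqrt{\tau t_+}$ of $x$. Its starting point is therefore $O(\sqrt{t_+})$-stationary. The claim on accumulation points follows from upper semicontinuity. □

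By (5), the restart test reads $t\ge\tau\operatorname{dist}(0,\operatorname{conv}G)^2$. Since $t$ accumulates the decrease of $f$, this is an analogue of the efficiency condition (4) for a whole cycle. The radius $\rho$ in (13) is arbitrary and unknown to the method. Thus no search over sampling radii, as in [4], is needed.

## 3 Linear convergence

We need two facts: at the end of a cycle, $t_+$ is at least a fixed fraction of $f-\hat f$, and cycles have bounded length.

**3.1. Lemma.** *Let $\hat x$ be a strong local minimizer of type P or M. There is $a>0$ such that, for each $x$ near $\hat x$ with $e:=f(x)-\hat f>0$, there are $\rho>0$ and $u$ with*

$$g^Tu\le-1\ \ (g\in\partial_\rho f(x)),\qquad\min\big(\rho/\|u\|,\,1/\|u\|^2\big)\ge ae.\tag{16}$$

*For type M there is also $C>0$ such that, for all $x$ near $\hat x$,*

$$C^{-1}(f(x)-\hat f)\le\|F(x)\|+\|x-\hat x\|^2\le C(f(x)-\hat f).\tag{17}$$

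*Proof.* Put $z=x-\hat x$ and $R=\|z\|$.

*Type P.* Let $\Gamma$ be a Lipschitz constant of $f$ near $\hat x$, so that $\|a_i\|\le\Gamma$ and $e\le\Gamma R$. For $y\in D_i$ we have $|f(y)-\hat f-a_i^T(y-\hat x)|\le\frac\gamma2\|y-\hat x\|^2$. Hence

$$|a_i^Tz-e|\le2\Gamma\|y-x\|+2\gamma R^2\qquad\text{if }y\in D_i,\ \|y-x\|\le R.\tag{18}$$

Suppose first that $e\ge8\gamma R^2$. Put $\rho=e/(8\Gamma)$, and let $A$ be the set of $i$ for which $D_i$ meets the ball of radius $\rho$ around $x$. By (18), $a_i^Tz\ge e/2>0$ for $i\in A$. So the system $a_i^Tu\le-2$ ($i\in A$) is solvable. As there are only finitely many sets $A$, it has a solution whose norm is bounded independently of $x$. On the ball, $\nabla\varphi_i(y)^Tu\le-2+2\gamma R\|u\|\le-1$ for $i\in A$ and small $R$. This gives (16).

Now suppose that $e<8\gamma R^2$. We claim that, for some $\xi>0$ and all such $x$ near $\hat x$,

$$\operatorname{dist}(0,\partial_{\xi R}f(x))\ge\xi R.\tag{19}$$

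Then (16) holds with $\rho=\xi R$ and $\|u\|\le1/(\xi R)$.

If the claim is false, (19) fails along a sequence with $x\to\hat x$ and $\xi\to0$. Gradients of the same piece differ by $O(\xi R)$ on the ball. Hence there are an index set $A$, points $y_i\in D_i$ with $\|y_i-x\|\le\xi R$, and convex weights $\lambda_i'$ such that

$$\sum_{i\in A}\lambda_i'\nabla\varphi_i(y_i)=o(R).\tag{20}$$

Along a subsequence, $A$ is fixed, $\lambda'\to\lambda$ and $z/R\to d$. By (20), $\lambda$ is a multiplier, and by (18), $a_i^Td=0$ for all $i\in A$. Multiplying (20) by $d/R$ therefore gives

$$\sum_{i\in A}\lambda_i'\,(\nabla\varphi_i(y_i)-a_i)^Td/R\to0 .$$

Since $(y_i-\hat x)/R\to d$, the coefficient of $\lambda'_i$ is bounded and differs by $o(1)$ from the quotient in the definition of $q_i(d)$. Thus $\sum_{\lambda_i>0}\lambda_iq_i(d)\le0$, contradicting (9).

*Type M.* Put $\nu=\|F(x)\|$. As $F'(\hat x)z=F(x)+O(R^2)$, the distance of $z$ from the null space of $F'(\hat x)$ is $O(\nu+R^2)$. Hence, with some $\mu'>0$,

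$$z^THz\ge\mu'R^2-O(R\nu+R^3).\tag{21}$$

Together with (10) and $\varphi(x)=\hat f+\frac12z^THz+o(R^2)$, this proves (17).

Suppose that $\nu\ge R^2$, so that $e=O(\nu)$. Choose $u_0=O(1)$ with $F'(x)u_0=-F(x)/\nu$. For $\|y-x\|\le\xi\nu$ with $\xi\le1$, we have $F(y)=F(x)+O(\xi\nu)$. By (11), every $g\in\partial f(y)$ satisfies

$$g^Tu_0=-w^TF(y)/\nu+O(\xi+R)\le-\mu+O(\xi+R).$$

For a small fixed $\xi$ and small $R$, this is at most $-\mu/2$. So (16) holds with $\rho=\xi\nu$ and $u=2u_0/\mu$.

Suppose finally that $\nu<R^2$, so that $e=O(R^2)$. Then $F'(x)z=O(R^2)$, and there is $u_0=-z+O(R^2)$ with $F'(x)u_0=0$. For $\|y-x\|\le\xi R$ we have

$$\nabla\varphi(y)=Hz+O(\xi R)+o(R),\qquad F'(y)u_0=O(\xi R^2),\qquad b=O(\xi R+R^2).$$

By (11) and (21), $g^Tu_0\le-\mu'R^2/2$ for a small fixed $\xi$ and small $R$. So (16) holds with $\rho=\xi R$ and $u=2u_0/(\mu'R^2)$. □

Next we bound the length of a cycle with line searches $r,\dots,l$. Put $T=t_l$ and $\Pi=\pi_l$, so that $T\Pi^2<\tau$. For each $j<l$ with outcome (b), select a cut $g^j$, taken at a point $y^j=x^j+\beta_jp^j$. We call the cycle *$(N,\omega)$-separated* if these indices can be divided into at most $N$ classes such that

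$$\|y^j-y^i\|\,\Pi\ge\omega>0\qquad\text{for }i<j\text{ in the same class}.\tag{22}$$

To verify this property we shall use that, by (b) and (7),

$$(g^j-g^i)^Tp^j\ge1-\sigma\qquad(i<j).\tag{23}$$

**3.2. Lemma.** *An $(N,\omega)$-separated cycle contains at most $C(1+\log(t_+/t_-))$ line searches. The constant $C$ depends only on $N$, $\omega$ and the constants of the method.*

*Proof.* We consider the indices $r\le j<l$. Their decreases $f_j-f_{j+1}$ add up to at most $T$. Moreover,

$$\sum\alpha_j\le T/c,\qquad\beta_j\le T/c,\qquad\|p^j\|\le\kappa\Pi,\qquad\sum\|p^{j+1}-p^j\|^2\le\kappa^2\Pi^2 .$$

A decrease of at least $ct_j$ multiplies $t$ by at least $1+c$. A decrease of at least $\delta/\|p^j\|^2$ exceeds $\delta T/(\kappa^2\tau)$. The number of outcomes (a) is therefore at most

$$n_a:=\log(t_+/t_-)/\log(1+c)+\kappa^2\tau/\delta .$$

Put $\xi=\omega/(3\kappa\tau)$ and $W=N\lceil1/(c\xi)\rceil+1$. Divide the indices into blocks of $W$ consecutive ones and a shorter remainder. Call a block *quiet* if all its line searches have outcome (b) and, summing over the block,

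$$\sum\alpha_j\le\xi T,\qquad\sum\|p^{j+1}-p^j\|^2\le(c\xi\kappa\Pi)^2/W.$$

At most $n_a+1/(c\xi)+W/(c\xi)^2$ blocks are not quiet. It remains to show that no block is quiet.

The interval $[0,T/c]$ is covered by $\lceil1/(c\xi)\rceil$ intervals of length $\xi T$. So a quiet block would contain indices $i<j$ of the same class with $|\beta_j-\beta_i|\le\xi T$. By the Cauchy–Schwarz inequality, $\|p^j-p^i\|\le c\xi\kappa\Pi$. Hence

$$\|y^j-y^i\|\le\|x^j-x^i\|+|\beta_j-\beta_i|\,\|p^j\|+\beta_i\|p^j-p^i\|\le3\kappa\xi T\Pi .$$

This gives $\|y^j-y^i\|\Pi<3\kappa\xi\tau=\omega$, contradicting (22). □

If $f$ is piecewise smooth and piece gradients are used, we classify the cuts by their piece. Within a class, (23) gives $1-\sigma\le\gamma\|y^j-y^i\|\kappa\Pi$. Hence

$$\text{a cycle whose points }y^j\text{ lie in }\Omega\text{ is }\big(N,(1-\sigma)/(\kappa\gamma)\big)\text{-separated.}\tag{24}$$

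*Proof of Theorem 2.1(ii).* The $f_l$ decrease to $\hat f$. By the proof of (i), all cycles are finite and $t\to0$. Write $e=f-\hat f$, and let $e_-$ be its value at the start of a cycle. We consider only sufficiently late cycles; the constants below do not depend on the cycle.

*Step 1: contraction at restarts.* Lemmas 2.2 and 3.1 give $t_+\ge a'e_-$, where $a'=a\min(1/K,\tau')$. The quantity $V=e+t$ is constant during a cycle, and

$$V=e_-+t_-\le(1+1/a')\,t_+ .$$

The restart subtracts $t_+/2$ from $V$. So it multiplies $V$ by a factor of at most $q:=1-a'/(2+2a')<1$.

After the restart we have $t\ge a'e/2$. This inequality persists during the next cycle, where $t$ cannot decrease and $e$ cannot increase. In all late cycles, therefore,

$$e=O(t),\qquad t_+\le t_-+e_-=O(t_-).\tag{25}$$

*Step 2: separation for type P.* By Lemma 2.2(i), the $y^j$ lie within distance $KT\Pi\le K\sqrt{\tau T}$ of $x^r$. For late cycles they lie in $\Omega$, and (24) applies.

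*Step 3: separation for type M.* Consider the indices $r\le j<l$. By (17) and (25), $x^j-\hat x=O(\sqrt T)$ and $F(x^j)=O(T)$. Also $\|p^j\|\le\kappa\Pi=O(1/\sqrt T)$. Put

$$v^j:=F'(\hat x)p^j .$$

Every point $y=x^j+\beta p^j$ with $0\le\beta\le T/c$ then satisfies

$$y-\hat x=O(\sqrt T),\qquad F(y)=\beta v^j+O(T).\tag{26}$$

At such a point, $\nabla\varphi(y)$, $F'(y)-F'(\hat x)$ and $b$ are all $O(\sqrt T)$. So a subgradient (11) taken in any of these line searches satisfies, for every $j$,

$$g^Tp^j=w^Tv^j+O(1).\tag{27}$$

We first show that $v^j$ is bounded, with boundedly many exceptions. Let $\tilde w^j$ be the vector $w$ belonging to the subgradient at the trial point $y=x^j+t_jp^j$. By (25), $T=O(t_j)$, so (26) gives $F(y)/t_j=v^j+O(1)$. The last inequality in (11) now yields

$$(\tilde w^j)^Tv^j\ge\mu\|v^j\|-O(1).\tag{28}$$

For $i<j$, the trial subgradient of line search $i$ belongs to $G$ when $p^j$ is chosen. So (7) and (27) give $(\tilde w^i)^Tv^j\le O(1)$. Hence there is $C_1>0$ with

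$$(\tilde w^j-\tilde w^i)^Tv^j\ge\mu\|v^j\|-C_1\qquad(i<j).$$

Call $j$ *exceptional* if $\|v^j\|>2C_1/\mu$. For such $j$ we get $\|\tilde w^j-\tilde w^i\|\ge\mu/2$ for all $i<j$. All $\tilde w^j$ lie in the ball of radius $\gamma$ in $\mathbb R^k$. Comparing volumes, we find at most $(1+4\gamma/\mu)^k$ exceptional indices.

Now let $i<j$ be indices of cuts, neither of them exceptional, and write $g^i,g^j$ in the form (11). Then

$$g^j-g^i=F'(y^j)^T(w^j-w^i)+\big[\nabla\varphi(y^j)-\nabla\varphi(y^i)+(F'(y^j)-F'(y^i))^Tw^i\big]+b^j-b^i .$$

Here $F'(y^j)p^j=v^j+O(1)=O(1)$, and the bracket is $O(\|y^j-y^i\|)$. By (26), both $b^i$ and $b^j$ are $O(T)$. So (23) gives, with a constant $C_2>0$,

$$1-\sigma\le C_2\big(\|w^j-w^i\|+\|y^j-y^i\|\Pi+\sqrt T\big).$$

Put $\omega=(1-\sigma)/(3C_2)$, and partition the ball $\|w\|\le\gamma$ into finitely many sets of diameter at most $\omega$. Classify the nonexceptional cuts by the set containing $w^j$, and give each exceptional cut a class of its own. In late cycles $\sqrt T\le\omega$, and (22) follows. The number of classes is bounded independently of the cycle.

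*Step 4: conclusion.* By Lemma 3.2 and (25), all late cycles contain at most $m$ line searches, for some $m$. So there is a restart between the starts of line searches $l$ and $l+m$, and Step 1 gives (12). Hence $e_l:=f_l-\hat f$ tends to zero R-linearly. Finally, by (8) and (25),

$$\|x^{l+1}-x^l\|\le(e_l/c)\,\kappa\sqrt{\tau/t_l}=O(\sqrt{e_l}),$$

so the iterates converge R-linearly as well. □

*Proof of Theorem 2.1(iii).* By (14), one of the first $s$ cycles has $t_+\le2\Delta/s$. By (15), its starting point is $\epsilon$-stationary if $s$ is a sufficiently large multiple of $\Delta\epsilon^{-2}$. Let $t_{\rm init}$ be the initial value of $t$. Over the first $s$ cycles, the sum of $\log(t_+/t_-)$ telescopes to at most $s\log2+\log(\Delta/t_{\rm init})$. The claim follows from (24) and Lemma 3.2. □

The bound on $m$ is polynomial in $N$ for type P. For type M it is exponential in the codimension $k$. The dimension $n$ enters only through the constants describing $f$.

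## 4 A conjugate gradient method with minimum deviation

Neumaier chooses the direction closest to a given vector $p_C$ subject to $g^Tp=-1$, where $g$ is the current gradient. We apply his principle to the polyhedron

$$P=\{p: g^Tp\le-1\text{ for all }g\in G\}.$$

**4.1. Theorem.** *Let $p$ be the point of $P$ closest to $p_C$, where $p_C=0$ in the first line search of a cycle. Suppose that afterwards either always $p_C=p_{\rm old}$, or always $p_C=0$. Then (7) holds with $\kappa=2$.*

*Proof.* The polyhedra $P_r\supseteq\dots\supseteq P_l$ of a cycle are nested. Let $u$ be the shortest vector of $P_l$, so that $\|u\|=\pi_l$, and put $p^{r-1}=0$. For $p_C=p_{\rm old}$, the projection inequality gives

$$\|p^j-u\|^2+\|p^j-p^{j-1}\|^2\le\|p^{j-1}-u\|^2\qquad(r\le j\le l).$$

Summing, we get $\|p^l-u\|^2+\sum\|p^j-p^{j-1}\|^2\le\pi_l^2$, which implies (7). For $p_C=0$ we have $p^l=u$ and $\|p^{j-1}\|^2+\|p^j-p^{j-1}\|^2\le\|p^j\|^2$, and (7) follows again by summation. □

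The choice $p_C=p_{\rm old}$ minimizes zigzagging, and $p_C=0$ gives Wolfe's direction up to scaling. By duality, each requires a quadratic program in $|G|$ variables. The following version evaluates $f$ and a subgradient $g(\cdot)$ only at the trial point.

**4.2. Algorithm.** *Minimum deviation method with one evaluation per line search*

Purpose: finds a stationary point of a weakly convex function

Input: $x$ (initial guess), $t>0$, $\tau>0$, $0<c<\sigma<1$

```
start:
    f = f(x),  g = g(x)
restart:
    if g = 0 stop
    G = {g},  p = 0
repeat:
    compute π from (5)
    if t π² ≥ τ:  t = t/2,  go to restart
    replace p by the closest point of P
    y = x + t p,  f' = f(y),  g' = g(y),  add g' to G
    if f' ≤ f − c t:  t = t + f − f',  x = y,  f = f',  g = g'
    else if g'ᵀp < −σ:  t = t/2,  go to restart
```

We call $f$ *weakly convex* if for every bounded set there is $\eta>0$ such that

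$$f(x)\ge f(y)+g^T(x-y)-\tfrac\eta2\|x-y\|^2\tag{29}$$

for all $x,y$ in the set and all $g\in\partial f(y)$. Finite convex functions composed with $C^2$ maps have this property.

**4.3. Theorem.** *Let $f$ be weakly convex with bounded level set $\{x:f(x)\le f_0\}$, and suppose that Algorithm 4.2 does not stop at a stationary point. Then it is admissible, and all accumulation points are stationary.*

*Suppose that one of them, $\hat x$, is a strong local minimizer of type P or M, and in the case of type P that piece gradients are used. Then $x^l\to\hat x$, and $f_l-\hat f\le\epsilon$ after $O(\log\epsilon^{-1})$ evaluations of $f$ and $g$.*

*Proof.* If $g\ne0$, only finitely many restarts can occur in succession. So there are infinitely many line searches. Conditions (7) and (8) hold with $\kappa=2$ and $\alpha\in\{0,t\}$. A line search that does not end its cycle has outcome (a) or (b).

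It remains to justify the restart in the last line. As $f+t$ never increases, $t$ is bounded. Since $\|y-x\|\le2t\pi\le2\sqrt{\tau t}$, all trial points lie in a bounded set, and (29) holds with a fixed $\eta$. When this restart occurs,

$$ct>f-f'\ge-t\,g'^Tp-\tfrac\eta2t^2\|p\|^2>\sigma t-2\eta t^2\pi^2 .$$

So (6) holds with $\tau'=\min(\tau,(\sigma-c)/(2\eta))$, and the algorithm is admissible.

By (14), $t\to0$, hence $x^{l+1}-x^l\to0$. The set of accumulation points of the bounded sequence $x^l$ is therefore connected, and $f$ is constant on it. The minimizer $\hat x$ is strict, by definition or by (17), so it is the only point of this set. Now apply Theorem 2.1. □

The algorithm does not need to know $\eta$, the type of the minimizer, the pieces or the manifold.

For type M, weak convexity can be replaced by random sampling. Assume that, on each search line, $g(x+\beta p)^Tp$ is the derivative of $f(x+\beta p)$ for almost all $\beta$. If the trial point fails both tests, we do not restart but draw $\beta$ uniformly from $[0,t]$ until a cut is found. The mean of $g^Tp$ on this segment exceeds $-c$. In late cycles, (27) and (28) hold with $T=t$. As the trial subgradient is not a cut, they give $F'(\hat x)p=O(1)$, and then $g^Tp\le C$ on the whole segment for a constant $C>0$. Each draw thus succeeds with probability at least $(\sigma-c)/(\sigma+C)$, so the expected cost of a late line search is bounded.

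With exact line searches on quadratics we recover conjugate gradients.

**4.4. Theorem.** *Let $f$ be a strictly convex quadratic, let $c\le\frac12$, and choose the directions as in Theorem 4.1. Suppose that each line search is exact and adds to $G$ the gradients at the trial point and at the new iterate. Then (8) and (b) hold, and the iterates of each cycle are those of the linear conjugate gradient method.*

*Proof.* We use induction, and write $g_i=\nabla f(x^i)$. In the linear conjugate gradient method the gradients are mutually orthogonal, and the direction is a positive multiple of

$$d^l=-\sum_{i=r}^lg_i/\|g_i\|^2 .$$

Thus $g_i^Td^l=-1$ for $r\le i\le l$. The trial gradient of line search $i<l$ is an affine combination of $g_i$ and $g_{i+1}$. So $d^l$ satisfies all constraints of $P$ with equality. Both $-d^l$ and $d^{l-1}-d^l$ are nonnegative combinations of elements of $G$. Hence $d^l$ is the projection onto $P$ of both $0$ and $d^{l-1}$, that is, $p^l=d^l$. An exact step has $\bar f=f-\alpha/2$ and $\nabla f(\bar x)^Tp=0$, which gives (8) and (b). □

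## 5 The original condition on the search directions

Near a nonsmooth minimizer the gradients need not become small. Condition (3) then lets the directions grow too slowly to follow the kink. This is seen on the function

$$f(x)=x_1^2+x_2^2+|x_2|,$$

which satisfies (2) and has a strong minimizer of both types at the origin.

**5.1. Theorem.** *Apply to this function any method that uses piece gradients, directions with $g^Tp=-1$ that satisfy (3), and steps $\alpha\ge0$ with $\bar f\le f-c\alpha$. If $x^l_2=0\ne x^l_1$ and $f_m\le f_l/4$, then*

$$\|p^0\|^2+\kappa m\ge c^2/(4f_l).\tag{30}$$

*If $x_2^l=0\ne x_1^l$ for infinitely many $l$, then $\limsup_mmf_m>0$, so convergence is not R-linear.*

*Proof.* All piece gradients have norm at least $1$, so (3) gives $\|p^j\|^2\le\|p^0\|^2+\kappa j$. We have $|x_1^l|=\sqrt{f_l}$ and $|x_1^m|\le\sqrt{f_l}/2$. Therefore

$$\tfrac12\sqrt{f_l}\le\sum_{j=l}^{m-1}\alpha_j\|p^j\|\le\frac{f_l}{c}\sqrt{\|p^0\|^2+\kappa m},$$

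which is (30).

For the second claim we may assume that $f_l\to0$. For large $l$ with $x_2^l=0\ne x_1^l$, the index $m=\lfloor c^2/(8\kappa f_l)\rfloor$ violates (30), so $f_m>f_l/4$. Hence $\limsup_m mf_m\ge c^2/(32\kappa)$. □

In particular, when started at $(\epsilon,0)$ with $p^0=-g/\|g\|^2$, every such method needs at least of the order of $\epsilon^{-2}$ iterations to reduce $f$ by a factor $4$, whatever its restart rule.

## Conclusion

Linear convergence of restarted conjugate gradient methods does not require differentiability. For admissible methods, convergence to a strong local minimizer is R-linear in the total number of line searches, both for piecewise smooth functions with piece gradients and in the nondegenerate active manifold case. For weakly convex functions with bounded level sets, the same holds for the number of evaluations. The methods arise by applying Neumaier's minimum deviation principle to all subgradients of the current cycle.

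The proof uses all of these subgradients. It gives no rate when their number is capped in advance, and we do not know whether the exponential dependence on the codimension in the active manifold case can be avoided.
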